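# A SHORT PROOF OF THE RECOVERY GUARANTEES FOR PURE LATENT HIGH-DIMENSIONAL STRUCTURAL EQUATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal graph on unobserved variables can be learned by estimating their covariance and then deleting terminal vertices one at a time. Anonymous (2026) gives guarantees for the edge weights, support and topological orderings that this procedure returns. We derive all of them from one linear inequality. Before normalization, the procedure only copies rows of a fixed matrix, each with the error of a single solver call. The proof is self-contained, uses no Schur complement, and needs a weaker signal assumption than the original. Two details of the original statement are false as printed: a constant, and the claim that thresholding is exact without a further margin. We prove the theorem with both corrected, and we show by a three-vertex example that both corrections are necessary.

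## 1 INTRODUCTION

Many quantities of scientific interest are seen only through noisy indicators. In a pure measurement model [Silva et al. (2006)], each indicator measures one latent variable, and the goal is to find the directed acyclic graph (DAG) of the structural equation model (SEM) that links the latent variables.

This paper concerns Theorem 1 of [Anonymous (2026)], which we call the source paper. Its algorithm takes the latent covariance estimate of [Long et al. (2026)], which is accurate up to signs. It then repeatedly estimates a precision matrix and deletes the vertex with the smallest diagonal entry.

This algorithm has a substantial history. Gaussian SEMs with equal noise variances are identifiable [Peters and Bühlmann (2014)], and the precision matrix of a linear SEM has a well-known factorization [Loh and Bühlmann (2014)]. The deletion rule and its diagonal gap condition come from [Ghoshal and Honorio (2018)], the closest earlier work. Their analysis follows Schur complements and the supports of successive precision matrices. For equal variances, [Chen et al. (2019)] give a short population argument using ancestral sets, a device we borrow; their finite-sample theorems concern the ordering found by a different, top-down algorithm. The analysis of [Ajorlou et al. (2025)] is also at the population level. For SEMs with latent confounders, [Yu and Honorio (2026)] state a weight bound with the same constant as ours. Like the source paper, they import the terminal-vertex propositions of Ghoshal and Honorio and assume a lower bound on the nonzero entries of every intermediate precision matrix.

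We simplify the analysis by changing the quantity being estimated. With edge weights $\mathbf D$ and noise covariance $\mathbf N$, the rows that the algorithm extracts are noisy copies of the rows of $\mathbf R=\mathbf N^{-1}(\mathbf I-\mathbf D)$. Every conclusion then follows from one entrywise bound on the error in $\mathbf R$.

| Step in the source proof | What replaces it |
|---|---|
| Joint precision matrix and its Schur complement (Lemma 1) | Not needed |
| Imported terminal-vertex results (Proposition 2) | One identity, derived in two lines |
| Support containment for every intermediate matrix (Lemma 3) | Not needed, so the signal assumption weakens |
| Sign flips carried through every step | One change of variables in the true model |
| Separate arguments for order, support and a perturbed quotient | Direct consequences of inequality (4) |

The matrix $\mathbf R$ is classical, being the triangular factor produced by Gaussian elimination. A related rescaling of edge weights appears in [Aragam and Zhou (2015)]. We also keep the standard argument that a gap of twice the error protects a minimizer. Our contributions are the reduction to (4), the weaker hypothesis that it allows, and the counterexample.

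## 2 NOTATION

For a matrix $\mathbf M$, let $\|\mathbf M\|_\infty$ be its largest absolute entry, $\mathcal S(\mathbf M)$ its support, and $\mathbf M_U$ its principal submatrix on $U$. A *sign-flip matrix* is diagonal with diagonal entries $\pm1$.

In a DAG $G=(V,E)$ with $V=\{1,\dots,p\}$, the pair $(i,j)\in E$ is the edge $j\to i$. We write $\mathcal T_G$ for the set of topological orderings. A set $U\subseteq V$ is *ancestral* if it contains the parents of all its members. Equivalently, it is an initial segment of a topological ordering. A vertex of $U$ is *terminal in $U$* if it has no child in $U$. Every nonempty $U$ has such a vertex.

## 3 MAIN RESULTS

We give the model, the algorithm and the assumptions, and then state the guarantees. The proofs are in Appendix A.

### 3.1 Model Definition

The observed vector $\mathbf x$ and the latent vector $\mathbf z\in\mathbb R^p$ satisfy

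$$\mathbf x=\mathbf C\mathbf z+\boldsymbol\varepsilon_x,\qquad \mathbf z=\mathbf D\mathbf z+\boldsymbol\varepsilon_z. \tag{1}$$

The columns of $\mathbf C$ are unit vectors with disjoint supports, and $\mathcal S(\mathbf D)=E$. The noises are centered and independent, and $\boldsymbol\varepsilon_z$ has covariance $\mathbf N=\mathrm{Diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0$. Gaussianity is not needed.

Let $\sigma_{\min}^2$ and $\sigma_{\max}^2$ be the extreme latent noise variances. Let $D_{\max}=\|\mathbf D\|_\infty$, and let $D_{\min}$ be the smallest absolute weight of an edge. Define

$$\mathbf\Sigma=\mathrm{Cov}(\mathbf z),\qquad \mathbf\Omega^U=(\mathbf\Sigma_U)^{-1},\qquad \mathbf R=\mathbf N^{-1}(\mathbf I-\mathbf D). \tag{2}$$

Thus $R_{ii}=\sigma_i^{-2}$, and $R_{ij}=-R_{ii}D_{ij}$ for $j\ne i$.

### 3.2 Structure Learning Algorithm

The first phase eliminates $\mathbf x$ by converting the observations into an estimate $\widehat{\mathbf\Sigma}$ of $\mathbf\Sigma$. As in the source theorem, the accuracy of this estimate is a hypothesis.

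The second phase uses a precision matrix estimator, $\mathrm{solve}$. Start from $U=V$ and $\widehat{\mathbf R}=\mathbf 0$, and repeat the following until $U$ is empty.

1. Compute $\widehat{\mathbf\Omega}^U=\mathrm{solve}(\widehat{\mathbf\Sigma}_U)$.
2. Select $i\in U$ minimizing $\widehat\Omega^U_{ii}$, with any fixed rule for ties.
3. Set $\widehat R_{ik}=\widehat\Omega^U_{ik}$ for all $k\in U$, and delete $i$ from $U$.

Return $\widehat D_{ij}=-\widehat R_{ij}/\widehat R_{ii}$ for $j\ne i$, with $\widehat D_{ii}=0$, and let $\widehat G=(V,\mathcal S(\widehat{\mathbf D}))$.

This is the procedure analyzed in the source paper, with the divisions postponed to the end. The graph $\widehat G$ is acyclic, because each edge points to the endpoint that was deleted first.

### 3.3 Finite-Sample Identifiability Condition

Fix $A,\epsilon>0$ and write $\eta=A\epsilon$.

**Assumption 1** (Gap and Signal Strength).

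*(i) If $U$ is ancestral, $i\in U$ is terminal in $U$, and $j\in U$ is not, then*

$$\frac1{\sigma_i^2}<\frac1{\sigma_j^2}+\sum_{l\in U}\frac{D_{lj}^2}{\sigma_l^2}-2\eta. \tag{3}$$

*(ii) Every nonzero entry of $\mathbf R$ exceeds $\eta$ in absolute value.*

Part (i) is Assumption 2(i) of the source paper. Part (ii) follows from its Assumption 2(ii), which places the same bound on the nonzero entries of $\mathbf\Omega^U$ for every ancestral $U$. To see this, take $U$ to consist of $i$ and its ancestors. By identity (5) below, row $i$ of $\mathbf\Omega^U$ then contains all nonzero entries of row $i$ of $\mathbf R$.

Our assumption is strictly weaker, because it permits near-cancellations of the kind discussed in [Ghoshal and Honorio (2017)]. For example, take three vertices with unit noise variances, $D_{31}=D_{32}=1$ and $D_{21}=1+t$, where $t>0$. Assumption 1 holds for every $\eta<1/2$. The original condition requires $\eta<t$, since $\Omega^V_{12}=-t$.

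**Assumption 2** (Generic Solver). *There is a sign-flip matrix $\mathbf F$ with $\|\mathbf F\widehat{\mathbf\Sigma}\mathbf F-\mathbf\Sigma\|_\infty\le\epsilon$. For every nonempty ancestral $U$ and symmetric input $\mathbf M$,*

$$\|\mathbf F_U\mathbf M\mathbf F_U-\mathbf\Sigma_U\|_\infty\le\epsilon\quad\Longrightarrow\quad\|\mathbf F_U\,\mathrm{solve}(\mathbf M)\,\mathbf F_U-\mathbf\Omega^U\|_\infty\le\eta .$$

This is Assumption 3 of the source paper, which is likewise applied there to every subproblem with the same $A$. We use it only for $\mathbf M=\widehat{\mathbf\Sigma}_U$.

### 3.4 Finite-Sample Recovery Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, the algorithm is well defined and*

$$\|\mathbf F\widehat{\mathbf R}\mathbf F-\mathbf R\|_\infty\le\eta. \tag{4}$$

*With $c=1/(1-A\epsilon\sigma_{\max}^2)>0$, the following hold.*

1. *$\|\mathbf F\widehat{\mathbf D}\mathbf F-\mathbf D\|_\infty\le\delta:=c\,A\epsilon\,(1+D_{\max})\,\sigma_{\max}^2$.*
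2. *$\mathcal S(\mathbf D)\subseteq\mathcal S(\widehat{\mathbf D})$.*
3. *$\mathcal T_{\widehat G}\subseteq\mathcal T_G$.*
4. *The thresholded support $\widehat E=\{(i,j):|\widehat D_{ij}|>\eta/\widehat R_{ii}\}$ is contained in $E$. It equals $E$ if $|D_{ij}|/\sigma_i^2>2\eta$ for every edge. If $D_{\min}>2\delta$, thresholding $\widehat{\mathbf D}$ at the single level $D_{\min}/2$ also gives $E$.*

These conclusions depart from the printed statement in two places.

**The constant.** The source theorem prints $c\le\sigma_{\min}^2/(1-A\epsilon\sigma_{\min}^2)$. Its own proof ends with $1/(1-A\epsilon\sigma_{\max}^2)$, which is the value used here.

**The threshold.** The source theorem asserts exact thresholding with no further condition, although the proofs of its corollaries impose $D_{\min}>2\delta$. Part 4 covers that case. It also gives exact recovery under the margin $2\eta$, which is a weaker requirement because $\delta\ge\eta\sigma_{\max}^2$.

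Neither printed claim can be proved, even when the solver is ordinary matrix inversion.

**Proposition 1** (Necessity of the Corrections). *Let $1\le\kappa<2$. There are two models with $p=3$ and different graphs that satisfy Assumptions 1 and 2 with the same $\widehat{\mathbf\Sigma}$, $A$ and $\epsilon$, and with $\mathrm{solve}(\mathbf M)=\mathbf M^{-1}$. In both, for every ancestral $U$, the nonzero entries of $\mathbf\Omega^U$ exceed $\kappa\eta$ in absolute value. Hence the original hypotheses hold as well. Moreover:*

*(a) No function of $(\widehat{\mathbf\Sigma},A,\epsilon)$ returns $E$ in both models. In at least one of them, no single threshold level applied to $\widehat{\mathbf D}$ returns $E$.*

*(b) After a rescaling that preserves the hypotheses, the weight bound with the printed constant fails.*

In particular, the factor $2$ in the margin $2\eta$ cannot be lowered by any method that uses these inputs.

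### 3.5 Sample Complexity

Let $\gamma$ be the smallest value of $\Omega^U_{jj}-\Omega^U_{ii}$ over the triples $(U,i,j)$ in Assumption 1(i). Let $\beta$ be the smallest nonzero absolute entry of $\mathbf R$.

**Corollary 1.** *Suppose that $\gamma>0$. Suppose also that, with $n$ samples, Assumption 2 holds with probability at least $1-\alpha$ for $\epsilon=c_0\sqrt{(\log p)/n}$. If*

$$n>\frac{4A^2c_0^2\log p}{\min(\gamma,\beta)^2},$$

*then $\widehat E=E$ with probability at least $1-\alpha$.*

**Concluding Remarks.** Terminal-vertex deletion estimates $\mathbf N^{-1}(\mathbf I-\mathbf D)$ as accurately as the solver estimates a precision matrix. The guarantees for weights, support and order all follow from this fact. The measurement model enters only through Assumption 2, so the proof applies to any other source of covariance estimates that are accurate up to signs.

## A DETAILED PROOFS

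### A.1 Proof of Theorem 1

*Proof.* Replace $(\mathbf z,\boldsymbol\varepsilon_z,\mathbf C,\mathbf D)$ by $(\mathbf F\mathbf z,\mathbf F\boldsymbol\varepsilon_z,\mathbf C\mathbf F,\mathbf F\mathbf D\mathbf F)$. The data and the run of the algorithm are unchanged. The matrices $\mathbf\Sigma$, $\mathbf\Omega^U$ and $\mathbf R$ are conjugated by sign flips, which preserves absolute values of entries. We may therefore assume $\mathbf F=\mathbf I$.

**The algorithm copies the rows of $\mathbf R$.** Suppose the current set $U$ is ancestral, as it is at the start. The latent equations indexed by $U$ involve neither $\mathbf x$ nor any latent variable outside $U$, so $(\mathbf I-\mathbf D_U)\mathbf z_U=(\boldsymbol\varepsilon_z)_U$. Taking covariances and inverting gives $\mathbf\Omega^U=(\mathbf I-\mathbf D_U)^T\mathbf R_U$, that is,

$$\Omega^U_{jk}=R_{jk}-\sum_{l\in U}D_{lj}R_{lk}\qquad(j,k\in U). \tag{5}$$

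In particular, $\Omega^U_{jj}=\sigma_j^{-2}+\sum_{l\in U}D_{lj}^2\sigma_l^{-2}$. By (3), the diagonal entry of a terminal vertex lies more than $2\eta$ below that of every non-terminal vertex.

Since $\widehat{\mathbf\Sigma}_U-\mathbf\Sigma_U$ is a submatrix of $\widehat{\mathbf\Sigma}-\mathbf\Sigma$, Assumption 2 gives $\|\widehat{\mathbf\Omega}^U-\mathbf\Omega^U\|_\infty\le\eta$. Hence the selected vertex $i$ is terminal in $U$, and the sum in (5) vanishes for $j=i$. Therefore $|\widehat R_{ik}-R_{ik}|\le\eta$ for $k\in U$. For $k\notin U$, both entries are zero. The set $U\setminus\{i\}$ is again ancestral, so the argument applies at every step. This proves (4).

**The four conclusions.**

1. By (4) and Assumption 1(ii), $\widehat R_{ii}\ge\sigma_{\max}^{-2}-\eta>0$. So $\widehat{\mathbf D}$ is defined and $c>0$. For $j\ne i$, the relation $R_{ij}=-R_{ii}D_{ij}$ gives
$$\widehat R_{ii}\,(D_{ij}-\widehat D_{ij})=(\widehat R_{ij}-R_{ij})+(\widehat R_{ii}-R_{ii})\,D_{ij}.$$
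Thus $|\widehat D_{ij}-D_{ij}|\le\eta(1+D_{\max})/(\sigma_{\max}^{-2}-\eta)=\delta$.

2. If $(i,j)\in E$, then $|R_{ij}|>\eta$. Hence $\widehat R_{ij}\ne0$, and so $\widehat D_{ij}\neq0$.

3. By part 2, an ordering that respects the edges of $\widehat G$ respects those of $G$.

4. For $j\neq i$, the pair $(i,j)$ lies in $\widehat E$ exactly when $|\widehat R_{ij}|>\eta$. By (4), this fails if $R_{ij}=0$ and holds if $|R_{ij}|>2\eta$. If $D_{\min}>2\delta$, part 1 places $|\widehat D_{ij}|$ above $D_{\min}/2$ on edges and below it elsewhere. ∎

### A.2 Proof of Proposition 1

*Proof.* Fix $1<A<2/\kappa$, let $\epsilon$ be sufficiently small, and put $v=1+4\epsilon$.

For $k\in\{2,3\}$, model $k$ has the single edge $1\to k$, of weight $2\epsilon$. Its noise variances are $1$ at vertex $1$, $v-4\epsilon^2$ at vertex $k$, and $v$ at the remaining vertex. The measurement part is arbitrary. The latent covariance has diagonal $(1,v,v)$, and its only nonzero off-diagonal entries are $\Sigma_{1k}=\Sigma_{k1}=2\epsilon$. Take $\mathbf F=\mathbf I$ and

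$$\widehat{\mathbf\Sigma}=\begin{bmatrix}1&\epsilon&\epsilon\\ \epsilon&v&0\\ \epsilon&0&v\end{bmatrix}.$$

Then $\|\widehat{\mathbf\Sigma}-\mathbf\Sigma\|_\infty=\epsilon$ in both models. We check the remaining hypotheses, with absolute implied constants throughout.

- *Solver.* If $\|\mathbf M-\mathbf\Sigma_U\|_\infty\le\epsilon$, then both matrices are $\mathbf I+O(\epsilon)$. So the entries of $\mathbf M^{-1}-\mathbf\Omega^U=\mathbf M^{-1}(\mathbf\Sigma_U-\mathbf M)\mathbf\Omega^U$ have absolute value at most $\epsilon+O(\epsilon^2)\le A\epsilon$.
- *Gap.* Only vertex $1$ can be non-terminal, and $\Omega^U_{11}\ge1$. For $i\in\{2,3\}$ we have $\sigma_i^{-2}=1-4\epsilon+O(\epsilon^2)<1-2A\epsilon$, because $A<2$.
- *Signal.* The nonzero entries of $\mathbf\Omega^U$ are $1+O(\epsilon)$ on the diagonal and $-2\epsilon+O(\epsilon^2)$ off it. They exceed $\kappa A\epsilon$ in absolute value, because $\kappa A<2$.

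(a) The two models have the same input and different edge sets, which gives the first claim. They also produce the same $\widehat{\mathbf D}$. Choose $k\in\{2,3\}$ minimizing $|\widehat D_{k1}|$. In model $k$, every level that keeps the true edge also keeps the false edge from $1$ to the remaining vertex.

(b) Part 2 of Theorem 1, applied to model 3, gives $\widehat D_{31}\ne0$. So in model 2 the weight error is at least $|\widehat D_{31}|>0$, whichever signs are used.

Now multiply $\mathbf N$, $\widehat{\mathbf\Sigma}$ and $\epsilon$ by $t>0$, and multiply $A$ by $t^{-2}$. Then $\eta$ and all true and estimated precision matrices are divided by $t$, so the hypotheses still hold. The quantities $\mathbf D$, $\widehat{\mathbf D}$, $\eta\sigma_{\min}^2$ and $\eta\sigma_{\max}^2$ do not change. The printed bound

$$\frac{\sigma_{\min}^2}{1-\eta\sigma_{\min}^2}\;\eta\sigma_{\max}^2\,(1+D_{\max})$$

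is therefore multiplied by $t$. For small $t$ it is less than $|\widehat D_{31}|$. ∎

### A.3 Proof of Corollary 1

*Proof.* The condition on $n$ says that $2\eta<\min(\gamma,\beta)$. This gives Assumption 1 and the margin $2\eta$ on every edge. On the event that Assumption 2 holds, part 4 of Theorem 1 yields $\widehat E=E$. ∎
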